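# A sharp logarithmic improvement of the $H^1$ regularity of state-constrained elliptic optimal controls with regular data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems for semilinear elliptic equations in dimension two or three, with control bounds and pointwise state constraints. Under a Slater condition, their solutions $\bar u$ are known to lie in $H^1$. We prove that $|\nabla\bar u|^2\log(2+|\nabla\bar u|)$ is integrable under three further assumptions. The data are regular, with a nondegenerate state constraint of class $C^{2,1}$. This constraint is imposed on a piecewise smooth set. Finally, the upper (lower) control bound is not binding near the points where the state reaches an upper (lower) bound. The logarithm is optimal, even for $C^\infty$ data and inactive control bounds. Counterexamples also show that none of the three assumptions can be dropped.

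**Mathematics Subject Classification.** 49N60, 49K20, 35J61, 35J86.

**Keywords and phrases.** Optimal control, pointwise state constraints, higher integrability, Riesz potentials, biharmonic obstacle problem.

## 1. Introduction

This paper deals with the smoothness of optimal controls of semilinear elliptic equations under pointwise state constraints. The multiplier of such a constraint is a measure. It enters the adjoint equation and limits the regularity of the control, on which the analysis of any discretization depends.

Casas and Tröltzsch [5, Theorem 4.3] proved that, under a linearized Slater condition, strict local solutions belong to $H^1(\Omega)$, whatever the active set may be. With finitely many active points and regular data, the control is Lipschitz [4, 5]. For regular state bounds of box type, Casas, Mateos and Vexler [3] showed that the adjoint state itself lies in $H^1_0(\Omega)\cap L^\infty(\Omega)$ and the multiplier in $H^{-1}(\Omega)$. A parabolic counterpart is given in [6].

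Without control bounds, the model problem is an obstacle problem of fourth order; see [1]. The $H^1$ regularity of the control then corresponds to Frehse's $H^3_{\rm loc}$ regularity of the state [9]. The state is also locally $C^{1,1}$ [2, 10]. In the plane, solutions of the biharmonic obstacle problem are $C^2$, but there is no a priori modulus of continuity for their second derivatives [2]. Thin obstacles were treated by Schild [13], and [7] surveys this theory. As far as we know, no integrability of $\nabla\bar u$ beyond $L^2$ has been obtained in either setting without a hypothesis on the structure of the active set.

We determine how much can be gained. Theorem 4.1 states that, for $n=2,3$, every stationary control satisfies
$$\int_\Omega|\nabla\bar u|^2\log(2+|\nabla\bar u|)\,dx<\infty \tag{1.1}$$
under the assumptions (H1)–(H3) of Section 2. These require regular data, a piecewise smooth constraint set $K$, and that one of the two control bounds is not binding near each active point. The other bound may be binding. Nothing is assumed about the size or the shape of the active set. The proof also gives a logarithmic gain over Frehse's theorem for $C^{2,1}$ obstacles in these dimensions (Remark 4.5).

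Theorem 5.1 shows that the logarithm in (1.1) cannot be multiplied by any unbounded nondecreasing function, even for $C^\infty$ data. In particular, smooth data do not imply $\bar u\in W^{1,p}(\Omega)$ for any $p>2$. Our assumptions are stronger than those of [5], and some strengthening is unavoidable. Indeed, (1.1) fails if any one of (H1)–(H3) is omitted, and for an arbitrary compact set $K$ no gain of integrability is possible at all.

As in [2, 10, 13], we represent the distance between the state and its bound by a potential. In $\mathbb R^3$ the kernel is a norm, hence convex, so that the truncated Hessians at an active point are monotone with respect to the scale. A slow decay of the energy across the scales forces these Hessians to be large in two directions. This confines the active set to the vicinity of a Lipschitz curve, along which the scales can be summed. We organize the scales by a stopping time argument in the manner of David and Semmes [8]. The use of a nonvanishing Hessian to confine the contact set already appears, in the plane, in [2].

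## 2. The control problem and its optimality system

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded domain with Lipschitz boundary $\Gamma$, and let $K\subset\bar\Omega$ be compact. Let $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)$ be uniformly elliptic with bounded coefficients, and let $A^*$ be its formal adjoint. The state $y_u$ solves
$$Ay+a_0(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma .$$
We study the problem
$$\text{(P)}\quad\begin{cases}\displaystyle\min\ \int_\Omega L(x,y_u)\,dx+\frac N2\int_\Omega u^2\,dx,\\[2mm] \alpha\le u\le\beta\ \text{ a.e. in }\Omega,\qquad a(x)\le g(x,y_u(x))\le b(x)\ \ \forall x\in K,\end{cases}$$
under the following standing assumptions.

**(A1)** $N>0$, and $\alpha\le\beta$ belong to $L^\infty(\Omega)$.

**(A2)** $a_0$ and $L$ are Carathéodory functions of class $C^1$ in $y$, with $a_0(\cdot,0)\in L^p(\Omega)$ for some $p>n/2$ and $L(\cdot,0)\in L^1(\Omega)$. For each $M$ there are $C_M>0$ and $F_M\in L^2(\Omega)$ such that $0\le\partial_ya_0\le C_M$ and $|\partial_yL|\le F_M$ for $|y|\le M$.

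**(A3)** $g$ and $\partial_yg$ are continuous on $K\times\mathbb R$. Each of the bounds $a<b$ is either real-valued and continuous or identically infinite. Moreover, $a<g(\cdot,0)<b$ on $K\cap\Gamma$.

Let $\bar u$ be feasible, with state $\bar y\in H^1_0(\Omega)\cap C(\bar\Omega)$. The active sets
$$K_a=\{x\in K: g(x,\bar y(x))=a(x)\},\qquad K_b=\{x\in K:g(x,\bar y(x))=b(x)\}$$
are disjoint compact subsets of $\Omega$. We put $K_0=K_a\cup K_b$. For $v\in L^2(\Omega)$, let $z_v\in H_0^1(\Omega)\cap C(\bar\Omega)$ solve $Az_v+\partial_ya_0(x,\bar y)z_v=v$.

We call $\bar u$ *stationary* if there are a real Borel measure $\bar\mu$ on $K$ and a function $\bar\varphi\in W^{1,s}_0(\Omega)$, for all $s<n/(n-1)$, such that
$$A^*\bar\varphi+\partial_ya_0(x,\bar y)\bar\varphi=\partial_yL(x,\bar y)+\partial_yg(x,\bar y)\bar\mu, \tag{2.1}$$
$$\operatorname{supp}\bar\mu^+\subset K_b,\qquad\operatorname{supp}\bar\mu^-\subset K_a, \tag{2.2}$$
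$$\bar u=\operatorname{Proj}_{[\alpha,\beta]}(-\bar\varphi/N). \tag{2.3}$$
Equation (2.1) is understood by transposition, that is, it is tested with all the functions $z_v$. We recall the first order conditions from [5, Theorem 3.5 and Remarks 3.6, 3.7].

**Theorem 2.1.** *A local solution $\bar u$ of* (P) *is stationary if it satisfies the linearized Slater condition: for some $u_0$ with $\alpha\le u_0\le\beta$,*
$$a<g(\cdot,\bar y)+\partial_yg(\cdot,\bar y)z_{u_0-\bar u}<b\quad\text{on }K .$$

Our regularity result needs three more assumptions.

**(H1)** $a_{ij}\in C^{1,1}(\bar\Omega)$, $\alpha,\beta\in H^2(\Omega)$, and $a_0$ is locally Lipschitz in $\Omega\times\mathbb R$. The function $g$ and the finite bounds among $a,b$ are restrictions of $C^{2,1}_{\rm loc}$ functions on the whole space. Moreover, $\partial_yg(\cdot,\bar y)\ne0$ on $K_0$.

**(H2)** Each point of $K_0$ has a neighborhood in which $\partial K$ is covered by finitely many faces and edges.

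Here a *face* is a subset of $K$ that is a relatively open part of the graph of a function in $C^{2,1}(\mathbb R^{n-1})$ with bounded derivatives. An *edge* is a point if $n=2$, and the graph of a Lipschitz map $\mathbb R\to\mathbb R^2$ if $n=3$. Each graph may be taken in its own Cartesian coordinates. Thus (H2) holds for $K=\bar\Omega$, for polygons and polyhedra, for closures of smooth subdomains, and for smooth closed curves and surfaces.

Let $K_+$ consist of the points of $K_b$ where $\partial_yg(\cdot,\bar y)>0$ and the points of $K_a$ where $\partial_yg(\cdot,\bar y)<0$. Put $K_-=K_0\setminus K_+$. The constraint bounds the state from above at $K_+$ and from below at $K_-$.

**(H3)** $-\bar\varphi/N\le\beta$ a.e. in a neighborhood of $K_+$, and $-\bar\varphi/N\ge\alpha$ a.e. in a neighborhood of $K_-$.

**Remark 2.2.** Near $K_+$ the multiplier pushes the control toward $\alpha$, and (H3) allows this bound to be binding. The assumption holds whenever the control bounds are inactive. Bounded stationary controls of problems without control bounds, as in [3], are therefore covered by adding inactive bounds.

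Assumption (H3) can also follow from the data. Suppose that $g=y$, $a\equiv-\infty$ and $L=\frac12(y-y_d)^2$. Let $z\in H_0^1(\Omega)$ solve $A^*z=(y_d-y_\alpha)^+$. The comparison principle gives $\bar y\ge y_\alpha$ and then $-\bar\varphi\le z$. Hence (H3) holds if $N\beta\ge z$.

In what follows, $\Phi(s)=s^2\log(2+s)$.

## 3. An estimate for potentials

In this section $B(x,r)$ is an open ball of $\mathbb R^3$, and $\nu\ge0$ is a finite measure with compact support in $\mathbb R^3$ such that
$$\sup_{x\in\mathbb R^3}\int\frac{d\nu(\xi)}{|x-\xi|}<\infty. \tag{3.1}$$
For a nonempty bounded set $Z$ with distance function $d_Z$, we put
$$I(x)=\int\frac{d\nu(\xi)}{|x-\xi|^2},\qquad I_Z(x)=\int\frac{d\nu(\xi)}{(d_Z(x)+|x-\xi|)^2}\le I(x).$$
Since $\int|x-\xi|^{-2}|x-\xi'|^{-2}dx=C|\xi-\xi'|^{-1}$, we have $I\in L^2(\mathbb R^3)$.

Let $T$ be a continuous map from $\operatorname{supp}\nu$ into the invertible $3\times3$ matrices, and set
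$$\sigma_\xi(x)=|T(\xi)x|,\qquad U(x)=\int\sigma_\xi(x-\xi)\,d\nu(\xi). \tag{3.2}$$
Each $\sigma_\xi$ is convex. Uniformly in $\xi$,
$$|D^k\sigma_\xi(x)|\le C|x|^{1-k}\quad(k=1,2,3),\qquad D^2\sigma_\xi(x)v\cdot v\ge c\,\frac{|v|^2}{|x|}\quad\text{if }v\perp x. \tag{3.3}$$
By (3.1), $\nu$ has no atoms. So $U\in C^1$, and $\nabla U$ is obtained by differentiating under the integral.

**Proposition 3.1.** *Let $Z$ be a nonempty bounded subset of an affine subspace $X\subset\mathbb R^3$. Assume that one of the following holds:*

(i) *$\dim X=1$;*

(ii) *$\dim X\ge2$, and for some $h\in W^{3,6}(\mathbb R^3)$ every point of $Z$ is a local minimizer of the restriction of $h-U$ to $X$.*

*Then $\Phi(I_Z)\in L^1(\mathbb R^3)$.*

After a translation, $X$ is a linear subspace. Let $\mathcal Q$ be the family of half-open dyadic cubes $Q$ of side $\ell(Q)\le1$ that meet $Z$. We choose $z_Q\in Q\cap Z$ and define
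$$t(z,r)=\int_{B(z,r)}\frac{d\nu(\xi)}{|z-\xi|},\qquad \nu_Q=\nu\big(B(z_Q,3\ell(Q))\big),$$
$$t_Q=\sup\{t(z,5\ell(Q)):z\in Z,\ |z-z_Q|\le2\ell(Q)\}.$$

**Lemma 3.2.** *If $\sum_{Q\in\mathcal Q}t_Q\nu_Q<\infty$, then $\Phi(I_Z)\in L^1(\mathbb R^3)$.*

*Proof.* Write $p(x,\xi)=d_Z(x)+|x-\xi|$ and $I_j(x)=\int_{\{p<2^{-j}\}}p^{-2}\,d\nu(\xi)$. Then $I_Z\le I_j+4^j\nu(\mathbb R^3)$, so $I_Z\le2I_j$ wherever $I_Z>2\cdot4^j\nu(\mathbb R^3)$. Counting these indices $j$, we get
$$\Phi(I_Z)\le C\Big(I_Z^2+\sum_{j\ge0}I_j^2\Big).$$

Fix $\ell=2^{-j}$ and abbreviate $p=p(x,\xi)$, $p'=p(x,\xi')$. Then
$$\int I_j^2\,dx=\iint\Big(\int_{\{p,\,p'<\ell\}}\frac{dx}{p^2\,p'^2}\Big)d\nu(\xi')\,d\nu(\xi).$$
Since $d_Z(\xi)\le p$, only points $\xi$ with $d_Z(\xi)<\ell$ contribute. Fix such a point, and let $z\in\bar Z$ be nearest to it. On the domain of the inner integral,
$$\varrho:=|\xi'-z|\le|\xi'-x|+|x-\xi|+d_Z(\xi)\le3\max\{p,p'\}<3\ell .$$
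With $s=\min\{|x-\xi|,|x-\xi'|\}$, the integrand is at most $s^{-2}\max\{s,\varrho/3\}^{-2}$. The inner integral is therefore at most $C/\varrho$, and integration in $\xi'$ gives at most $C\,t(z,5\ell)$.

The point $z$ lies in the closure of $Z\cap Q$ for some $Q\in\mathcal Q$ of side $\ell$. Fatou's lemma gives $t(z,5\ell)\le t_Q$, and clearly $\xi\in B(z_Q,3\ell)$. Hence $\int I_j^2\,dx\le C\sum_{\ell(Q)=\ell}t_Q\nu_Q$. Summing over $j$ proves the lemma. □

**Lemma 3.3.** *Let $\mathcal T\subset\mathcal Q$ consist of subcubes of a cube $R$. Suppose that, for some unit vector $v$,*
$$|z_Q-z_{Q'}|\le\max\{\ell(Q),\,2|(z_Q-z_{Q'})\cdot v|\}\qquad\forall Q,Q'\in\mathcal T. \tag{3.4}$$
*Then $\sum_{Q\in\mathcal T}\nu_Q\le C\ell(R)\sup_{Q\in\mathcal T}t_Q$.*

*Proof.* We may assume that $\mathcal T$ is finite. Let $\Lambda_Q\subset\mathbb R$ be the interval of length $\ell(Q)$ centered at $z_Q\cdot v$. All these intervals lie in one interval of length $3\ell(R)$, and
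$$\sum_{Q\in\mathcal T}\nu_Q=\int_{\mathbb R}\ \sum_{Q:\,s\in\Lambda_Q}\frac{\nu_Q}{\ell(Q)}\,ds .$$
Fix $s$, and let $Q_*$ and $Q^*$ be a smallest and a largest cube in the inner sum. By (3.4), every cube of this sum satisfies $|z_Q-z_{Q_*}|\le2\ell(Q)$. So the sum contains a bounded number of cubes of each size, and $\nu_Q\le\nu(B(z_{Q_*},5\ell(Q)))$. It is thus at most
$$C\sum_{2^{-j}\le\ell(Q^*)}2^{j}\nu\big(B(z_{Q_*},5\cdot2^{-j})\big)\le C\,t(z_{Q_*},5\ell(Q^*))\le C\,t_{Q^*}.\qquad\square$$

Assume now that (ii) holds. Errors at the scale $r$ will be measured by
$$m(x,r)=r\int\frac{d\nu(\xi)}{(r+|x-\xi|)^2}+r\sup_{s\ge r}\Big(\frac1{|B(x,s)|}\int_{B(x,s)}|D^3h|^4\Big)^{1/4}.$$
We call $(x,r)$ and $(x',r')$ *neighbors* if $1/10\le r/r'\le10$ and $|x-x'|\le10\min\{r,r'\}$. The values of $m$ at neighbors are comparable, with an absolute constant.

The second term of $m$ is at most $Cr^{1/2}$ by Hölder's inequality. Together with (3.1), this gives
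$$\sup_x\sum_{j\ge0}m(x,2^{-j})<\infty. \tag{3.5}$$
If $\mathcal M$ denotes the Hardy–Littlewood maximal operator, we also have
$$m(x,r)\le rW(x),\qquad W:=I+(\mathcal M|D^3h|^4)^{1/4}\in L^2_{\rm loc}(\mathbb R^3). \tag{3.6}$$

For $z\in Z$ we introduce the truncated Hessian
$$H(z,r)=D^2h(z)-\int_{\{|z-\xi|\ge r\}}D^2\sigma_\xi(z-\xi)\,d\nu(\xi).$$
We restrict this bilinear form to $X$ and regard it as a symmetric operator on $X$. It is uniformly bounded by (3.1). For a symmetric operator $H$ on $X$, let $\lambda(H)$ be the minimum of its traces over the two-dimensional subspaces of $X$. The function $\lambda$ is monotone and Lipschitz.

**Lemma 3.4.** *Assume* (ii) *and let $z,z'\in Z$.*

(a) *If $r\le r'$, then $0\le H(z,r)\le H(z,r')$. Moreover, $t(z,r)\le C\lambda(H(z,r))$.*

(b) *If $(z,r)$ and $(z',r')$ are neighbors, then $|H(z,r)-H(z',r')|\le C\,m(z,r)$.*

(c) *If $|z-z'|\le r$, then $|H(z,r)(z'-z)|\le Cr\,m(z,r)$.*

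*Proof.* (a) Monotonicity follows from the convexity of $\sigma_\xi$. The centered second differences of $h-U$ at $z$, with small increments in $X$, are nonnegative. Those of $\sigma_\xi$ are nonnegative as well, and $h\in C^2$. By Fatou's lemma, $D^2h(z)\ge\int D^2\sigma_\xi(z-\xi)\,d\nu$ on $X$. Consequently,
$$H(z,r)\ge\int_{B(z,r)}D^2\sigma_\xi(z-\xi)\,d\nu(\xi)\ge0\quad\text{on }X .$$
Every two-dimensional subspace contains a unit vector orthogonal to $z-\xi$. By (3.3), the trace of the integrand over any such subspace is at least $c/|z-\xi|$. This proves (a).

For (b) and (c), put $B=B(z,40r)$. The definition of $m$ and Morrey's inequality give
$$\frac{\nu(B)}r+r\int_{\mathbb R^3\setminus B}\frac{d\nu(\xi)}{|z-\xi|^2}+\operatorname*{osc}_BD^2h\le C\,m(z,r). \tag{3.7}$$

(b) For $\xi\in B$, both truncated kernels are bounded by $C/r$. For $\xi\notin B$, their difference is bounded by $Cr|z-\xi|^{-2}$. Now apply (3.7).

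(c) The projection of $\nabla(h-U)$ onto $X$ vanishes at $z$ and at $z'$. We subtract the two identities. The quantity
$$\nabla\sigma_\xi(z'-\xi)-\nabla\sigma_\xi(z-\xi)-\mathbf 1_{\{|z-\xi|\ge r\}}D^2\sigma_\xi(z-\xi)(z'-z)$$
is bounded by $C$ for $\xi\in B$, and by $Cr^2|z-\xi|^{-2}$ for $\xi\notin B$. Also,
$$|\nabla h(z')-\nabla h(z)-D^2h(z)(z'-z)|\le r\operatorname*{osc}_BD^2h .$$
Again (3.7) gives the claim. □

*Proof of Proposition 3.1.* By Lemma 3.2 it suffices to show that $\sum t_Q\nu_Q<\infty$. In case (i), condition (3.4) holds with $v$ parallel to $X$, and the numbers $t_Q$ are bounded by (3.1). We conclude by applying Lemma 3.3 in each of the finitely many unit cubes of $\mathcal Q$.

In case (ii), put $H_Q=H(z_Q,\ell(Q))$, $\lambda_Q=\lambda(H_Q)$ and $m_Q=m(z_Q,\ell(Q))$. Lemma 3.4(a),(b) gives
$$t_Q\le C(\lambda_Q+m_Q). \tag{3.8}$$
Let $\varepsilon\in(0,1)$ be a small number, to be fixed in Steps 2 and 3. The constants $C$ do not depend on it.

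*Step 1: Grouping the cubes.* If $\xi\in B(z_Q,3\ell(Q))$, then $m_Q\le Cm(\xi,\ell(Q))$. For cubes of one size these balls have bounded overlap, so (3.5) implies $\sum m_Q\nu_Q<\infty$. By (3.8), the cubes with $\lambda_Q\le2m_Q/\varepsilon$ make a finite contribution.

To each remaining cube $Q$ we assign a pair $(\delta,R)$. First, $\delta$ is the integer power of $2$ with $\delta\le\lambda_Q<2\delta$. Then $m_Q<\varepsilon\delta$ and $t_Q\le C\delta$. Second, $R\in\mathcal Q$ is the largest cube containing $Q$ such that $m_{Q'}<\varepsilon\delta$ for all dyadic cubes $Q'$ with $Q\subset Q'\subset R$.

Let $\mathcal T(\delta,R)$ be the family of cubes to which $(\delta,R)$ is assigned. Comparing neighbors, we obtain
$$m(z_Q,r)\le C\varepsilon\delta\qquad\text{for }Q\in\mathcal T(\delta,R),\quad\ell(Q)\le r\le2\ell(R). \tag{3.9}$$

*Step 2: Each family $\mathcal T=\mathcal T(\delta,R)$ satisfies* (3.4). Let $D\le2\ell(R)$ be the diameter of $\{z_Q:Q\in\mathcal T\}$. We may assume $D>0$. Choose two points $z_0,z_1$ of this set with $|z_1-z_0|\ge D/2$, and put $v=(z_1-z_0)/|z_1-z_0|$.

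Let $Q,Q'\in\mathcal T$ with $r:=|z_{Q'}-z_Q|>\ell(Q)$, and put $v'=(z_{Q'}-z_Q)/r$. By Lemma 3.4(a),(c) and (3.9),
$$H_Qv'\cdot v'\le H(z_Q,r)v'\cdot v'\le C\varepsilon\delta .$$
Moreover, $D\ge r>\ell(Q)$, and $(z_Q,D)$ and $(z_0,D)$ are neighbors. All three parts of Lemma 3.4 therefore give
$$H_Qv\cdot v\le H(z_Q,D)v\cdot v\le H(z_0,D)v\cdot v+Cm(z_Q,D)\le Cm(z_Q,D)\le C\varepsilon\delta .$$
Suppose that $|v\cdot v'|\le1/2$. Since $H_Q\ge0$, its trace over the plane spanned by $v$ and $v'$ is then at most $C\varepsilon\delta$. For small $\varepsilon$ this contradicts $\lambda_Q\ge\delta$. So $|v\cdot v'|>1/2$, which proves (3.4). Lemma 3.3 now yields
$$\sum_{Q\in\mathcal T(\delta,R)}t_Q\nu_Q\le C\delta^2\ell(R). \tag{3.10}$$

*Step 3: Summation over the nonempty families.* The numbers $\delta$ are bounded above, so the pairs with $\ell(R)=1$ make a finite contribution.

Let $\ell=\ell(R)<1$ and $Q\in\mathcal T(\delta,R)$. By Lemma 3.4(a),(b),
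$$\delta\le\lambda_Q\le\lambda(H(z_Q,\ell))\le\lambda_R+C\varepsilon\delta .$$
For small $\varepsilon$, the operator $H_R$ thus has a unit eigenvector $v_R\in X$ with eigenvalue at least $\delta/4$. By Lemma 3.4(c), and after a last reduction of $\varepsilon$,
$$|(z-z_R)\cdot v_R|\le C\varepsilon\ell\le\ell/8\qquad\forall z\in Z\cap B(z_R,\ell).$$
It follows that the ball $B_R=B(z_R+\frac\ell2v_R,\frac\ell8)\subset B(z_R,\ell)$ satisfies
$$\ell(R)/4\le d_Z\le\ell(R)\quad\text{in }B_R .$$
We fix one such ball for each cube $R$ that occurs. A point of $B_R$ determines the size and the position of $R$ up to boundedly many choices. Hence these balls have bounded overlap. They also lie in a bounded set.

By the maximality of $R$, its parent $\hat R$ satisfies $\varepsilon\delta\le m_{\hat R}\le Cm_R$. We sum the geometric series in $\delta$ and use (3.6) at the points of $B_R$:
$$\sum_{\delta:\ \mathcal T(\delta,R)\neq\emptyset}\delta^2\ell(R)\le\frac C{\varepsilon^2}\,m_R^2\,\ell(R)\le\frac C{\varepsilon^2}\int_{B_R}W^2\,dx .$$
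The sum over $R$ is finite because $W\in L^2_{\rm loc}$. Together with (3.10), this completes the proof. □

## 4. Regularity of the optimal control

We can now state the main result.

**Theorem 4.1.** *Let $n\in\{2,3\}$ and assume* (A1)–(A3). *Let $\bar u$ be a stationary control for which* (H1)–(H3) *hold. Then $\bar u\in H^1(\Omega)$ and*
$$\int_\Omega|\nabla\bar u|^2\log(2+|\nabla\bar u|)\,dx<\infty .$$

By Theorem 2.1, this applies to every local solution, strict or not, that satisfies the linearized Slater condition and (H1)–(H3).

Near an active point, we will write the optimality system in the form
$$-Aw=\psi^++f,\qquad-A^*\psi=\mu+F\qquad\text{in }O, \tag{4.1}$$
where $O$ is a bounded open set, $a_{ij}\in C^{1,1}(\bar O)$, $\mu\ge0$ is a Radon measure, and
$$\begin{gathered}w\in H^1(O)\cap C(O),\qquad f\in W^{1,6}(O),\qquad F\in L^2(O),\\ \psi\in W^{1,s}(O)\ \text{ for some }s\in(1,2),\qquad\psi^+\in L^\infty(O).\end{gathered} \tag{4.2}$$

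We first study this system for $O\subset\mathbb R^3$. Let $\mathbf a$ be the symmetric part of $(a_{ij})$, and put
$$\sigma_\xi(x)=\frac{|\mathbf a(\xi)^{-1/2}x|}{8\pi\sqrt{\det\mathbf a(\xi)}},\qquad G_\xi(x)=\frac1{4\pi\sqrt{\det\mathbf a(\xi)}\;|\mathbf a(\xi)^{-1/2}x|}.$$
Then $\mathbf a(\xi):D^2\sigma_\xi=G_\xi$, and $-\mathbf a(\xi):D^2G_\xi$ is the Dirac measure at $0$.

**Lemma 4.2.** *Let* (4.1), (4.2) *hold in $O\subset\mathbb R^3$. Let $\eta\in C^2_c(O)$ be nonnegative and equal to $1$ on an open set $O'$. Then $\psi^+\in H^1_{\rm loc}(O)$, and*
$$\nu=\eta\,(-A^*\psi^++|F|)$$
*is a nonnegative measure satisfying* (3.1). *With $U$ as in* (3.2) *and $V(x)=\int G_\xi(x-\xi)\,d\nu(\xi)$, we have*
$$\psi^++V\in H^2_{\rm loc}(O'),\qquad w+U\in W^{3,6}_{\rm loc}(O').$$
*Finally, $\psi\in H^2_{\rm loc}(O\setminus\operatorname{supp}\mu)$.*

*Proof.* Let $\psi_k$ and $\mu_k$ be mollifications of $\psi$ and $\mu$. By Friedrichs' commutator lemma, $-A^*\psi_k=\mu_k+F_k$ with $F_k\to F$ in $L^s_{\rm loc}$. Away from $\operatorname{supp}\mu$, interior estimates [11, Theorem 9.11 and Lemma 9.16] give first $\psi\in W^{2,s}_{\rm loc}$ and then $\psi\in H^2_{\rm loc}$.

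We test $-A^*\psi_k\ge F_k$ with $\chi^2\psi_k^+$, where $\chi$ is a cutoff function. Since $0\le\psi_k^+\le\|\psi^+\|_\infty$, this bounds $\psi_k^+$ in $H^1_{\rm loc}$. Kato's inequality gives $-A^*\psi_k^+\ge-|F_k|$. In the limit, $\psi^+\in H^1_{\rm loc}(O)$ and $\nu\ge0$.

The measure $\nu$ has compact support and belongs to $H^{-1}(\mathbb R^3)$. By Plancherel's theorem, $I=|\cdot|^{-2}*\nu\in L^2(\mathbb R^3)$. In particular $|\nabla V|\le CI$, and $V\in H^1_{\rm loc}$.

The functions $x\mapsto(a_{ij}(x)-a_{ij}(\xi))\,\partial_jG_\xi(x-\xi)$ belong to $W^{1,1}_{\rm loc}$, with gradients bounded by $C|x-\xi|^{-2}$. Hence $A^*V-\nu$ is a function bounded by $CI$. Also, $A^*(\eta\psi^+)+\nu\in L^2(O)$. Thus $A^*(\eta\psi^++V)\in L^2(O)$, and
$$\eta\psi^++V\in H^2_{\rm loc}(O)\subset W^{1,6}_{\rm loc}(O)\subset L^\infty_{\rm loc}(O).$$
So $V$ is essentially bounded near $\operatorname{supp}\nu$. Being lower semicontinuous, it is bounded there at every point. This proves (3.1), and (3.3) then gives $U\in W^{2,\infty}_{\rm loc}$.

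Finally,
$$-AU=V+\int(\mathbf a(x)-\mathbf a(\xi)):D^2\sigma_\xi(x-\xi)\,d\nu(\xi)+\sum_{i,j}\partial_ja_{ij}\,\partial_iU .$$
The kernel of the integral is bounded, and its gradient in $x$ is bounded by $C|x-\xi|^{-1}$. By (3.1), the integral is locally Lipschitz, and so is the last sum. Therefore $-A(w+U)$ equals $\psi^++V+f$ plus a locally Lipschitz function, and it belongs to $W^{1,6}_{\rm loc}(O')$. Interior regularity [11, Theorems 8.8 and 9.19] gives $w+U\in W^{3,6}_{\rm loc}(O')$. □

Because of the control bound, $\nu$ may have a singular part outside the active set. The next lemma shows that, nevertheless, only the scales above the distance to that set matter.

**Lemma 4.3.** *In the setting of Lemma 4.2, let $\Sigma\supset\operatorname{supp}\mu$, $x_0\in\Sigma$ and $\bar B(x_0,3\rho)\subset O'$. Put $Z=\Sigma\cap B(x_0,2\rho)$. Then there is $W_1\in L^6(\mathbb R^3)$ such that*
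$$|\nabla\psi^+|\le C(I_Z+W_1)\quad\text{a.e. in }B(x_0,\rho).$$

*Proof.* Choose $\psi_0\in H^2(B(x_0,3\rho))$ with $-A^*\psi_0=F$, and put
$$W_1=\Big(\mathcal M\big[(|\nabla\psi_0|^4+|\nabla(\psi^++V)|^4)\mathbf 1_{B(x_0,3\rho)}\big]\Big)^{1/4}\in L^6(\mathbb R^3).$$
On $\{d_Z=0\}$ we have $I_Z=I$, and the claim follows from $|\nabla V|\le CI$. On $\{\psi\le0\}$ we have $\nabla\psi^+=0$ a.e.

It remains to consider $x\in B(x_0,\rho)$ with $d=d_Z(x)>0$ and $\psi(x)>0$. Since $d<\rho$, the ball $B(x,d)$ lies in $B(x_0,2\rho)$ and does not meet $\Sigma$. By Morrey's inequality, the oscillations of $\psi_0$ and of $\psi^++V$ on this ball are at most $CdW_1(x)$.

The function $\zeta=\psi-\psi_0+\psi_0(x)$ solves $A^*\zeta=0$ in $B(x,d)$, and $\zeta(x)>0$. Let $\zeta^*=\sup_{B(x,d/2)}\zeta$. Harnack's inequality and the interior gradient estimate, applied to $\zeta^*-\zeta$, give
$$d|\nabla\zeta(x)|\le C(\zeta^*-\zeta(x)),\qquad\zeta^*-\zeta\ge c\,(\zeta^*-\zeta(x))\ \text{ in }B(x,d/4),$$
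with $0<c\le1$. The second inequality remains true with $\zeta^*-\zeta^+=\min\{\zeta^*-\zeta,\zeta^*\}$ on the left, because $\zeta(x)>0$. We average it over $B'=B(x,d/4)$ and use the two oscillation bounds:
$$\begin{aligned}d|\nabla\zeta(x)|&\le C\Big(\sup_{B(x,d/2)}\zeta^+-\frac1{|B'|}\int_{B'}\zeta^+\Big)\\&\le C\Big(\frac1{|B'|}\int_{B'}V-\inf_{B(x,d/2)}V\Big)+CdW_1(x).\end{aligned}$$

Split $V$ according to whether $\xi\in B(x,d)$ or not. The first part is nonnegative, and its mean over $B'$ is at most $C\nu(B(x,d))/d$. The oscillation of the second part on $B(x,d/2)$ is at most $Cd\int_{\{|x-\xi|\ge d\}}|x-\xi|^{-2}d\nu$. Both quantities are bounded by $CdI_Z(x)$. Since $\nabla\psi=\nabla\zeta+\nabla\psi_0$ and $|\nabla\psi_0|\le W_1$ a.e., the lemma follows. □

**Proposition 4.4.** *Let* (4.1), (4.2) *hold in $O\subset\mathbb R^n$, $n\in\{2,3\}$. Let $K$ be closed, let $w\ge0$ on $K\cap O$, and suppose that*
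$$\operatorname{supp}\mu\subset\Sigma:=\{x\in K\cap O:w(x)=0\}.$$
*If $\partial K$ is covered near $x_0\in\Sigma$ by finitely many faces and edges, then $\Phi(|\nabla\psi^+|)$ is integrable near $x_0$.*

*Proof.* If $n=2$, we replace $O$, $K$, $A$ and $\mu$ by $O\times(-1,1)$, $K\times\mathbb R$, $A-\partial_3^2$ and $\mu\otimes dx_3$, and regard all functions as independent of $x_3$. The hypotheses are preserved. So we may assume $n=3$.

Choose $\eta$, a small $\rho$, and $Z$ as in Lemmas 4.2 and 4.3. The set $Z$ is a finite union of nonempty sets $Z_i$, each contained in the interior of $K$, in a face, or in an edge. Since $d_Z=\min_id_{Z_i}$, we have $I_Z\le\sum_iI_{Z_i}$. By Lemma 4.3, it suffices to prove that each $\Phi(I_{Z_i})$ is integrable.

This property and (3.1) are unchanged if $\nu$ and $Z_i$ are both transported by a bi-Lipschitz homeomorphism of $\mathbb R^3$. We distinguish the three cases.

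If $Z_i$ lies in the interior of $K$, its points are local minimizers of $w$. We apply Proposition 3.1(ii) with $X=\mathbb R^3$. For $h$ we take $w+U$, multiplied by a cutoff function supported in $O'$ and equal to $1$ near $\bar Z$.

If $Z_i$ lies in an edge $\{(x_1,\phi(x_1))\}$, the map $(x_1,x')\mapsto(x_1,x'-\phi(x_1))$ sends it into a line. Proposition 3.1(i) applies.

If $Z_i$ lies in a face $S\subset\{x_3=\phi(x_1,x_2)\}$, put $\Psi(x)=(x_1,x_2,x_3-\phi(x_1,x_2))$. This $C^{2,1}$ diffeomorphism preserves volume. It transforms (4.1), (4.2) into a system of the same kind, with the $C^{1,1}$ coefficient matrix $(D\Psi\,(a_{ij})\,D\Psi^{\mathsf T})\circ\Psi^{-1}$. The measure that Lemma 4.2 associates with the new system and with $\eta\circ\Psi^{-1}$ is the image of $\nu$ under $\Psi$. The set $\Psi(S)$ is relatively open in $X=\{x_3=0\}$, so the points of $\Psi(Z_i)$ are local minimizers of $w\circ\Psi^{-1}$ on $X$. We define $h$ as in the first case, now for the new system, and apply Proposition 3.1(ii). □

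*Proof of Theorem 4.1.* We treat first a neighborhood of the active set and then the rest of the domain.

*Step 1: Near the active set.* Let $x_0\in K_+$. By (H1) and the implicit function theorem, there are a ball $O\Subset\Omega$ around $x_0$ and $\theta\in C^{2,1}(\bar O)$ such that $w=\theta-\bar y$ satisfies
$$w\ge0\ \text{ on }K\cap O,\qquad K_0\cap O=\{x\in K\cap O:w(x)=0\}.$$
If $O$ is small, (2.2) shows that $\mu=N^{-1}\partial_yg(\cdot,\bar y)\bar\mu$ is nonnegative in $O$ and supported in $K_0$. Put $\psi=-\bar\varphi/N-\alpha$. By (2.3) and (H3),
$$\bar u=\alpha+\psi^+\quad\text{in }O,$$
so $\psi^+$ is bounded. The state and adjoint equations give (4.1) with
$$f=\alpha-A\theta-a_0(\cdot,\bar y),\qquad F=A^*\alpha+\frac1N\big(\partial_yL(\cdot,\bar y)-\partial_ya_0(\cdot,\bar y)\bar\varphi\big).$$
Since $A\bar y$ is locally bounded, $\bar y$ is locally Lipschitz. Hence $f\in W^{1,6}(O)$ by (H1). Since $n\le3$, we have $\bar\varphi\in L^2(\Omega)$, and hence $F\in L^2(O)$. By Proposition 4.4, $\Phi(|\nabla\bar u|)$ is integrable near $x_0$.

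For $x_0\in K_-$ we argue in the same way with
$$w=\bar y-\theta,\qquad\psi=\bar\varphi/N+\beta,\qquad\mu=-N^{-1}\partial_yg(\cdot,\bar y)\bar\mu,\qquad\bar u=\beta-\psi^+ .$$
By compactness, $\Phi(|\nabla\bar u|)$ is integrable on an open set $O_0$ with $K_0\subset O_0\Subset\Omega$.

*Step 2: Away from the active set.* Take $\chi\in C_c^\infty(O_0)$ equal to $1$ near $K_0$. As at the beginning of the proof of Lemma 4.2, $\bar\varphi\in H^2_{\rm loc}(\Omega\setminus K_0)$.

For $v\in L^2(\Omega)$ we have $A((1-\chi)z_v)\in L^2(\Omega)$, so $(1-\chi)z_v$ is an admissible test function in (2.1). It follows that $(1-\chi)\bar\varphi$ is the transposition solution of the adjoint equation with a right-hand side in $L^2(\Omega)$. It therefore coincides with the solution in $H^1_0(\Omega)$. By Meyers' estimate for Lipschitz domains [12], it belongs to $W_0^{1,q}(\Omega)$ for some $q\in(2,6]$.

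By (2.3), $\bar u\in W^{1,1}(\Omega)$ and $|\nabla\bar u|\le N^{-1}|\nabla\bar\varphi|+|\nabla\alpha|+|\nabla\beta|$. So $\nabla\bar u\in L^q(\Omega\setminus O_0)$, and the proof is complete. □

**Remark 4.5.** Let $n\in\{2,3\}$, and let $v$ solve the biharmonic obstacle problem with an obstacle $\theta\in C^{2,1}$. Thus $v\ge\theta$, and $\Delta^2v$ is a nonnegative measure supported in $\{v=\theta\}$. By [2, 10], $\Delta v$ is locally bounded. Proposition 4.4 applies locally with $A=-\Delta$, $w=v-\theta$ and $\psi=\Delta v+M$, where $M$ is a large constant. Hence $|\nabla\Delta v|^2\log(2+|\nabla\Delta v|)$ is locally integrable.

## 5. On the sharpness of the regularity result

The examples below superpose logarithmic potentials of very small circles. They are related to the example of [2], which excludes an a priori modulus of continuity for the second derivatives, and to the series of potentials in the counterexample of [5].

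**Theorem 5.1.** *Let $n\in\{2,3\}$ and $\gamma\in(0,1)$, and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded. For each statement below there is a strictly convex problem* (P) *whose solution $\bar u$ has the stated property. The problem satisfies* (A1)–(A3) *and the Slater condition, $\Omega$ and $a_{ij}$ are smooth, $g=y$, $a\equiv-\infty$, and $\alpha,\beta$ are constant.*

(a) *All data are $C^\infty$, $K=\bar\Omega$, the control bounds are inactive, and*
$$\int_\Omega\Phi(|\nabla\bar u|)\,\omega(|\nabla\bar u|)\,dx=\infty .$$

(b) *$b\in C^{2,\gamma}$, the other data are $C^\infty$, $K=\bar\Omega$, the control bounds are inactive, and* (1.1) *fails.*

(c) *$b\in C^{3,\gamma}$, the other data are $C^\infty$, $K=\bar\Omega$, and* (1.1) *fails.*

(d) (H1) *holds, the control bounds are inactive, and $\int_\Omega|\nabla\bar u|^2\omega(|\nabla\bar u|)\,dx=\infty$.*

Part (a) shows that the conclusion of Theorem 4.1 is optimal. With $\omega(s)=\log(2+s)$, it gives a control that lies in no space $W^{1,p}(\Omega)$ with $p>2$, and hence in no space $H^s(\Omega)$ with $s>1$. Parts (b), (c) and (d) show that (H1), (H3) and (H2), respectively, cannot be omitted. We do not know whether (H3) is still needed when all data are $C^\infty$.

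*Proof.* We construct a family of planar problems, choose its parameters, and then pass to three dimensions.

*Step 1: The construction.* Let $\Omega\subset\mathbb R^2$ be the disc of radius $4$ about $0$, and take $A=-\Delta$, $N=1$ and $K=\bar\Omega$. Fix $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ for $|x|\le2$.

For $j\ge1$, divide the square $S_j=(2^{-j},2^{1-j})^2$ into $n_j^2$ equal squares, where $n_j\ge2^{j^2}$. In each of them take the concentric disc of radius $2^{-j}/(4n_j)$. Enumerate all these discs as $D_k$, with centers $x_k$ and radii $R_k\le1/16$. Then
$$\sum_{D_k\subset S_j}R_k^2=\frac{4^{-j}}{16},\qquad\sum_kR_k^s=\infty\quad\text{for }0<s<2. \tag{5.1}$$

The parameters are $\kappa\in\{0,1\}$ and numbers $\delta_k,\tau_k$ with
$$0<\delta_k\le1,\qquad0<\tau_k\le R_k^2,\qquad\tau_k\log(1/\tau_k)\le\delta_k/4. \tag{5.2}$$
These conditions imply $\tau_k\le\delta_k/20$. In $D_k$ we write $r=|x-x_k|$. Let $\chi_k=\chi(r/R_k)$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=1$ on $[0,\frac12]$ and $\chi=0$ on $[\frac34,\infty)$. Put
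$$\varepsilon_k=R_ke^{-(\kappa+\delta_k)/\tau_k},\qquad\psi_k=\tau_k\log\frac{\max\{r,\varepsilon_k\}}{R_k}.$$
Then $\mu_k=\Delta\psi_k$ is the uniform measure of mass $2\pi\tau_k$ on the circle $\{r=\varepsilon_k\}$. We define
$$\bar\mu=\sum_k\mu_k,\qquad\bar\varphi=-\kappa\zeta-\sum_k\chi_k\psi_k,\qquad\bar u=\min\{-\bar\varphi,0\},\qquad\alpha=-2,\qquad\beta=1-\kappa .$$
Since $\sum\tau_k<\infty$, the measure $\bar\mu$ is finite and $\bar\varphi\in H_0^1(\Omega)$. Formula (2.3) holds, and the control bounds are inactive if $\kappa=0$.

The control vanishes outside the discs. In $D_k$ it is radial and satisfies
$$-\delta_k\le\bar u\le0,\qquad|\bar u|\le\tau_k\log(R_k/r),\qquad\bar u=-\delta_k\ \text{ for }r\le\varepsilon_k .$$
Let $q_k(r)=\int_0^rs^{-1}\int_0^s\bar u(t)\,t\,dt\,ds$. Then $\Delta q_k=\bar u$ in $D_k$, and $q_k\ge-\delta_kr^2/4$ with equality for $r\le\varepsilon_k$. Set
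$$\bar y=\zeta-\sum_k\chi_kq_k,\qquad b=1+\frac14\sum_k\delta_k\chi_k|x-x_k|^2 .$$
We have $\bar y\le b$, with equality on $\operatorname{supp}\bar\mu$. The state and adjoint equations hold with $L(x,y)=f_0(x)y$ and
$$a_0=\Delta\zeta-\sum_k\big(\Delta(\chi_kq_k)-\bar u\mathbf 1_{D_k}\big),\qquad f_0=\kappa\Delta\zeta+\sum_k\big(\Delta(\chi_k\psi_k)-\mu_k\big).$$

On $\{R_k/4<r<R_k\}$ we have $\bar u=(1-\kappa)\chi_k\tau_k\log(r/R_k)$. The $k$th terms of the last two series are therefore smooth and supported in $\{R_k/2\le r\le3R_k/4\}$. The derivatives of order $i$ of the $k$th terms of $a_0$, $f_0$ and $b$ are bounded, respectively, by
$$C_i\tau_kR_k^{-i},\qquad C_i\tau_kR_k^{-2-i},\qquad C_i\delta_kR_k^{2-i}. \tag{5.3}$$
As the supports are disjoint, $a_0$ is always Lipschitz and $f_0$ is always bounded. Both are $C^\infty$ if $\tau_k\le e^{-1/R_k}$.

The problem is strictly convex and $\bar u$ is stationary, so $\bar u$ is its unique solution. The Slater condition holds with $u_0=-2$. Indeed, $y_{u_0}<\bar y\le b$ in $\Omega$ by the strong maximum principle, and $b=1$ on $\Gamma$.

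*Step 2: The choice of the parameters.* Consider the annulus $\{\varepsilon_k<r<\varepsilon_ke^{\delta_k/(2\tau_k)}\}$. There $\chi_k=1$ and, by (5.2),
$$|\nabla\bar u|=\frac{\tau_k}r\ge t_k:=\exp\frac{\kappa+\delta_k}{4\tau_k}.$$
The integral of $|\nabla\bar u|^2$ over this annulus equals $\pi\tau_k\delta_k$. For every nondecreasing $\omega_1\ge0$ we thus have
$$\int_\Omega|\nabla\bar u|^2\omega_1(|\nabla\bar u|)\,dx\ge\pi\sum_k\tau_k\delta_k\,\omega_1(t_k), \tag{5.4}$$
$$\int_\Omega\Phi(|\nabla\bar u|)\,\omega_1(|\nabla\bar u|)\,dx\ge\frac\pi4\sum_k\delta_k(\kappa+\delta_k)\,\omega_1(t_k). \tag{5.5}$$
In (a)–(c) we take $\tau_k\le e^{-1/R_k}$ so small that (5.2) holds. The regularity of the data then follows from (5.3).

(a) Let $\kappa=0$ and $\delta_k=e^{-1/R_k}$. Decrease $\tau_k$ until $\delta_k^2\omega(t_k)\ge1$. The series in (5.5) diverges for $\omega_1=\omega$.

(b) Let $\kappa=0$ and $\delta_k=R_k^\gamma$. Then $b\in C^{2,\gamma}$, and $\sum\delta_k^2=\infty$ by (5.1). Use (5.5) with $\omega_1=1$.

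(c) Let $\kappa=1$ and $\delta_k=R_k^{1+\gamma}$. Then $b\in C^{3,\gamma}$, and $\sum\delta_k=\infty$ by (5.1). Use (5.5) with $\omega_1=1$.

(d) Let $\kappa=0$, $\delta_k=1$ and $\tau_k=R_k^2$. Choose $n_j$ so large that $\omega(t_k)\ge4^j$ for $D_k\subset S_j$. By (5.1), the series in (5.4) diverges for $\omega_1=\omega$. Now replace $K$ by $\operatorname{supp}\bar\mu$, and $b$ by the $C^\infty$ function $1+\frac14\sum_k\varepsilon_k^2\chi_k$. The old and the new bound agree on this set, so stationarity and the Slater condition are preserved.

*Step 3: Three dimensions.* Translate the planar example so that its closed domain lies in $\{(s,z):s>1/2\}$. In $\mathbb R^3$, use cylindrical coordinates $(\varrho,\vartheta,z)$ and put $s=\varrho^2/2$. The planar disc becomes a smooth solid torus, and $dx=ds\,dz\,d\vartheta$.

Take the smooth coefficient matrix $\mathrm{Id}+(\varrho^{-2}-1)\,e_\varrho\otimes e_\varrho$, where $e_\varrho$ is the radial unit vector. On functions independent of $\vartheta$, the corresponding operator is $A=-\partial_s^2-\partial_z^2$. The functions of Step 1, with the multiplier $\bar\mu\otimes d\vartheta$, therefore solve the three-dimensional optimality system, and $u_0=-2$ is again a Slater point. Since $\varrho>1$, we have $|\nabla_x\bar u|\ge|\nabla_{(s,z)}\bar u|$. All the integrals above thus remain infinite. □
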